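# What Does a Stored Reading Buy? Temporal Decision Trees with a Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal decision trees never return to a past sensor reading, so that nothing has to be stored on board. We ask how much smaller they become when the last $k$ snapshots are kept. For a finite-state model observed for $n$ time units, exactly one of three things happens, and one can decide which. Either a buffer of constant length gives trees of polynomial size, or the logarithm of the minimum size lies between $\Omega(n/k)$ and $O(n/k^\delta)$ for some $\delta>0$, or the size is exponential even if everything is stored. In the middle case every rational exponent occurs: for each rational $\beta\in(0,1)$ there is a model whose smallest tree has logarithmic size $n/k^\beta$, up to powers of $\log k$.

## 1. Introduction

An on-board diagnostic procedure needs memory for two things: the decision tree it runs, and the past readings it may want to consult. Console, Picardi and Theseider Dupré (2003) designed *temporal decision trees* to remove the second need. Every test carries a time label, and labels never decrease along a path. A reading is either tested when it appears or lost.

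This choice has a price. A tree that cannot go back must test every reading that might matter later, and each such test can duplicate everything below it. A designer may therefore prefer to keep a few snapshots in a buffer and have a smaller tree. We study what this exchange can look like.

For an arbitrary table of fault situations there is no reason to expect a general law. In the model-based approach, however, the table is generated by a model of the device. We fix a finite-state model and consider the size $S(n,k)$ of the smallest tree of minimum expected cost, where $n$ is the deadline and $k$ is the length of the buffer. The results are as follows.

- **Either a constant buffer is enough, or a nearly linear one is needed.** If no constant $k$ gives polynomial size, then $\log S(n,k)\ge cn/k-O(1)$ for some $c>0$. Polynomial size then requires $k=\Omega(n/\log n)$. This bound is tight.
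- **If storage helps asymptotically, it helps by a power of $k$.** Either $S(n,n)$ is exponential, or $\log S(n,k)=O(n/k^\delta)$ for some $\delta>0$.
- **Every rational power between 0 and 1 occurs.** In particular, the smallest ordinary decision tree for a finite-state model can have about $2^{\sqrt n}$ or $2^{n^{2/3}}$ leaves, up to logarithmic factors in the exponent.

The closest earlier result is due to Amarilli, Labbe and Paperman (2026). They show that, when tests may come in any order, the minimum *depth* for such problems is constant, logarithmic or linear. Our results concern size, which turns out to have infinitely many regimes, and they cover every buffer length.

Section 2 recalls temporal decision trees and describes the tables generated by a model. Section 3 adds the buffer and states the two theorems. Section 4 develops the classification, and Section 5 constructs the models with rational exponents. Related work is discussed in Section 6, and the proofs are in Appendix A.

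## 2. Temporal Decision Trees and Finite-State Models

### 2.1 Basic Notions

There are finitely many sensors, each with a finite set of values. A *snapshot* gives a value to every sensor, and $\Sigma$ is the set of snapshots. A *trace* is a word over $\Sigma$, with positions called *times* and numbered from 1. An *observation* is a pair consisting of a sensor and a time.

Following Console et al., a *te-set* is a collection of fault situations, each with a trace, a recovery action, a deadline and a probability. Actions are partially ordered by strength, and cost increases strictly with strength. Situations that are not told apart receive the *merge* of their actions, which is the set of the strongest among them.

An internal node of a tree tests an observation and has one child per value. A leaf is labelled with the merge of the actions of the situations that reach it. The *size* of a tree is its number of leaves. We may assume that no observation is tested twice on a path. Logarithms are to base 2.

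### 2.2 The Te-Sets of a Model

**Definition 1** A *finite-state model* is a nondeterministic finite automaton over $\Sigma$ with a recovery action attached to each final state. Its te-set of *horizon* $n$ has one situation for each accepting run of length $n$, with deadline $n$ and any positive probability. A trace $w$ is *possible* if it is accepted. In that case $\mathbf{Act}(w)$ is the merge of the actions of its accepting runs. ◇

Nondeterminism allows for unknown inputs and for qualitative delays of unknown duration.

Console et al. look for a small tree among those of minimum expected cost. We call a tree *correct* if no leaf is reached by two possible traces with different values of $\mathbf{Act}$.

**Proposition 2** *A tree has minimum expected cost for the te-set of horizon $n$ if and only if it is correct.*

## 3. Extending Temporal Decision Trees

### 3.1 Trees with a Window

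**Definition 3** A tree has *window* $k\ge1$ if every test below a test at time $t$ is at a time greater than $t-k$. We write $S(n,k)$ for the least $s$ such that every horizon up to $n$ has a correct tree with window $k$ and size at most $s$. ◇

Such a tree can be run with a buffer holding the last $k$ snapshots, including the current one. Window 1 gives the temporal decision trees of Console et al., and window $n$ gives ordinary decision trees. Taking all horizons up to $n$ removes effects that depend only on the residue of $n$.

**Example 1** *A binary level sensor varies arbitrarily. An alarm sensor fires exactly once, at a time $t>j$, and the action is given by the level at time $t-j$.*

*With window $j+1$ the tree waits for the alarm and then looks back, so its size is $O(n)$. With window $j$ the level is out of reach once the alarm has been seen. While the alarm is silent, the tree must therefore test the level at all times up to $n-j$, and it has at least $2^{n-j}$ leaves.* ◇

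**Example 2** *A single sensor fluctuates, shows one symptom $a$ or $b$, and then stays at $z$. The possible traces are $\{0,1\}^*\{a,b\}z^*$, and the symptom determines the action.*

*Testing every $k$-th time and then searching the buffer by bisection gives $\log S(n,k)=O(n/k+\log k)$. Conversely, on a trace in $\{0,1\}^n$ a correct tree must test one of any $k$ consecutive times. Otherwise a symptom at the first of these times would be lost. Hence $\log S(n,k)\ge\lfloor n/k\rfloor$.* ◇

**Example 3** *If the action is the parity of the readings of a binary sensor, then $S(n,k)=2^n$ for all $k$.* ◇

### 3.2 The Possible Trade-offs

Each example represents one of the three possible types. All constants below depend only on the model.

**Theorem 4** *Every finite-state model is of exactly one of the following types, and its type can be computed.*

**(I)** *There is $k_0$ such that $S(n,k_0)$ is bounded by a polynomial in $n$.*

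**(II)** *There are $c,C,\delta>0$ such that, for all $1\le k\le n$,*
$$c\,\frac nk-C\;\le\;\log S(n,k)\;\le\;C\,\frac n{k^\delta}.$$

**(III)** *There are $c,C>0$ such that $\log S(n,n)\ge cn-C$ for all $n$.*

Thus, if some window $o(n/\log n)$ gives polynomial size, a constant window does too. Example 2 shows that $o$ cannot be replaced by $O$. The two bounds in type II cannot be made to meet at a common exponent:

**Theorem 5** *For every rational $\beta\in(0,1)$ there are a finite-state model with two actions and constants $c,C>0$ such that, for all $1\le k\le n$,*
$$c\,\frac n{k^\beta}\;\le\;\log S(n,k)\;\le\;C\,\frac n{k^\beta}\,(\log 2k)^C .$$

## 4. The Three Types of Model

### 4.1 Flat Problems

We first remove periodic behaviour by grouping snapshots. This is the *flattening* of Aaronson, Grier and Schaeffer (2019), with the individual sensors kept separate.

**Definition 6** A *flat problem* consists of a set of sensors with snapshots $\Sigma$, a finite semigroup $M$, and a morphism $h:\Sigma^+\to M$ with $h(\Sigma^j)=M$ for all $j\ge1$. Some elements of $M$ carry an action. A subset of $M$ is *decisive* if it does not contain two elements that carry different actions. ◇

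We adjoin an identity $1$, the image of the empty trace, and write $M^1=M\cup\{1\}$.

A *partial trace* $\rho$ has a length and gives values to some observations. We write $[\rho]$ for the set of images under $h$ of its completions, so that $[\rho\rho']=[\rho][\rho']$. Each leaf of a tree determines a partial trace $\rho$. The tree is correct when all these sets $[\rho]$ are decisive.

**Proposition 7** *From a finite-state model one can compute an integer $p$ and finitely many flat problems, with size functions $S_x$, such that*
$$S_x(n,k)\le S(pn+p,\,k)\qquad\text{and}\qquad S(n,pk)\le|\Sigma|^p\max_xS_x(n,k).$$

In the rest of this section we fix a flat problem.

### 4.2 When a Constant Buffer Is Enough

What an agent knows about the readings it can no longer consult is described by a nonempty set $X\subseteq M^1$. A tree of horizon $n\ge1$ *solves* $(X,n)$ if $X[\rho]$ is decisive for the partial trace $\rho$ of every leaf. The correct trees are those that solve $(\{1\},n)$.

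An agent with a buffer has more than such a set, since it can still refine its knowledge by inspecting the buffer. We record the possible results of that inspection.

**Definition 8** A *view* is a nonempty family $\mathcal L$ of nonempty subsets of $M^1$. For a partial trace $\rho$ of positive length, put
$$\mathcal L\cdot\rho=\Big\{\big(\textstyle\bigcup\mathcal L\big)s:\ s\in[\rho]\Big\},$$
$$\mathbf{miss}(\rho)=\{h(v):\ |v|=|\rho|,\ v\text{ does not complete }\rho\}.$$
Let $\mathcal F$ be a family of subsets of $M^1$. The step by $\rho$ from $\mathcal L$ to $\mathcal L\cdot\rho$ is *$\mathcal F$-guarded* if, for all $Z\in\mathcal L$ and $s\in M$:

**(a)** $Zs$ is decisive;

**(b)** $Zts\in\mathcal F$ for all $t\in\mathbf{miss}(\rho)$.

Let $\mathcal E_0=\emptyset$. Let $\mathcal E_{j+1}$ consist of the sets $X$ for which an infinite sequence of $\mathcal E_j$-guarded steps starts at the view $\{X\}$. These families increase and stabilize at a family $\mathcal E$, whose members we call *easy*. ◇

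A guarded sequence is a prediction of the readings. Condition (a) says that the agent can finish when the deadline is near. Condition (b) says that a failed prediction leaves it with a task already known to be easy.

**Proposition 9** *The family $\mathcal E$ is computable. There is $k_0$ such that, for every easy $X$, the tasks $(X,n)$ are solved by trees with window $k_0$ and size polynomial in $n$.*

**Proposition 10** *There is $C$ with the following property. If $X$ is not easy, then for all $n$ and $k$, every tree with window $k$ that solves $(X,n)$ has at least $2^{n/(Ck)-1}$ leaves.*

A buffer of length $k$ has exponentially many contents, so pumping its configurations would lose a factor exponential in $k$. The number of views does not depend on $k$, which is why only a factor $k$ is lost.

### 4.3 When No Buffer Helps

A sensor that stays constant can be watched for a long time at little cost in size, because the path branches off only when the value changes. Watching a sensor that may fluctuate is expensive. The next definition describes what can be hidden in such sensors.

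**Definition 11** Let $e\in M$ be idempotent. A sensor is *$e$-steady* if it shows one and the same value at all times of all traces with image $e$. Let $A_e$ be the set of snapshots in which every $e$-steady sensor shows its steady value, and put
$$H_e=e\,h(A_e^+)\,e .$$
Let $\mathcal H$ be the family of all finite products of singletons of $M$ and sets $H_e$. ◇

A snapshot $a$ occurs in a trace with image $e$ exactly when $e\in M^1h(a)M^1$. Hence $\mathcal H$ is computable.

**Proposition 12** *If some member of $\mathcal H$ is not decisive, then $\log S(n,n)\ge cn-C$ for some $c,C>0$.*

**Proposition 13** *If all members of $\mathcal H$ are decisive, there is $\delta>0$ such that $\log S(n,k)=O(n/k^\delta)$ for $1\le k\le n$.*

## 5. Models with a Prescribed Exponent

We use two kinds of sensor: *separators*, with values $0,1$, and *data sensors*, with values $0,1,a,b$. A *search language* is a regular language of traces with a distinguished data sensor, the *key*. In each trace of the language the key shows $a$ or $b$ at exactly one time. This value is the *answer*, and it is the action to be chosen. A deterministic automaton that accepts the language and remembers the answer is a finite-state model.

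**Definition 14** We define search languages $L$ and exponents $\alpha(L)$ inductively. The two basic languages have a single sensor:
$$\mathbf{First}=\{a,b\}\{0,1\}^*,\quad \alpha=0;\qquad\qquad \mathbf{Any}=\{0,1\}^*\{a,b\}\{0,1\}^*,\quad\alpha=1.$$

Let $P$ and $Q$ have exponents $\sigma>\gamma$. The language $\langle P,Q\rangle$ uses disjoint copies of their sensors and a new separator. Its key is that of $Q$. The new separator shows 1 at time 1, and each of its 1s starts a *block*. A trace belongs to $\langle P,Q\rangle$ if it has a *special* block such that:

**(1)** the $Q$-part of the special block is in $Q$, and the key shows only 0 and 1 in the other blocks;

**(2)** the $P$-part of every block is in $P$, with answer $a$ before the special block and answer $b$ from it onwards.

The exponent of $\langle P,Q\rangle$ is $\sigma/(1+\sigma-\gamma)$. ◇

The language $\langle P,Q\rangle$ is regular, since it has the form $B_1^*B_2B_3^*$ for regular languages $B_1,B_2,B_3$ of single blocks.

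There are two ways to find the special block. One can search the $Q$-part of every block, or one can solve a few $P$-parts and use their answers as directions.

**Example 4** *Consider $\langle\mathbf{Any},\mathbf{First}\rangle$, which has three sensors, on $k$ times divided into blocks of length $\ell$. The first method tests $k/\ell$ fluctuating values. The second tests about $\ell$ of them for each direction it obtains. The worst case is $\ell=\sqrt k$, and $\log S(n,k)$ is $n/\sqrt k$ up to powers of $\log 2k$.* ◇

**Proposition 15** *For a language of Definition 14 with exponent $\alpha$, there is $C$ such that $\log S(n,k)\le Cnk^{\alpha-1}(\log2k)^C$ for $1\le k\le n$.*

**Proposition 16** *For a language $\langle P,Q\rangle$ with exponent $\alpha$, there is $c>0$ such that $\log S(n,k)\ge cnk^{\alpha-1}$ for $1\le k\le n$.*

## 6. Conclusions

We have classified how the size of a diagnostic tree for a finite-state model responds to a buffer. In type I a fixed buffer gives polynomial size. In type III no buffer prevents exponential growth. In type II the exponential rate falls at least as fast as a power of $k$, but never faster than $1/k$.

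Earlier classifications of decision trees for regular languages allow tests in any order, and most of them concern depth. Aaronson et al. (2019) show that deterministic depth for membership is constant or linear. Moshkov (2022) finds constant, logarithmic or linear depth for identifying the words of a regular factorial language. Amarilli et al. (2026) prove an effective trichotomy with the same three regimes for membership under a regular promise. That is our setting with two actions and $k=n$.

On the side of size, Gavaldà and Thérien (2003) relate trees of bounded rank to programs over the variety of monoids **DA**. Grosshans, McKenzie and Segoufin (2022) determine the regular languages these programs recognize. These results involve neither a promise nor a window. In diagnosis, Cassez and Tripakis (2008) minimize the cost of observing a finite-state system, using finite-state observers rather than trees.

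Several of our tools have known origins. The sets $H_e$ are modelled on the defining identity of **DA** and on the patterns used for separation by Place, van Rooijen and Zeitoun (2013). The arches in the proof of Proposition 13 adapt the factorization of Hébrard (1991). Following the largest subtree is the idea behind the rank of Ehrenfeucht and Haussler (1989). Rational exponents obtained by balancing the number of blocks against their length appear for max-plus automata in Colcombet, Daviaud and Zuleger (2014).

The results are asymptotic, and we have not optimized the dependence of the constants on the model. Two questions remain open here:

- Does every model of type II have a single exponent, and is it rational? We prove only that its behaviour lies between two powers of $k$.
- Does the classification extend to situations with individual deadlines, or to an agent that chooses which $k$ readings to keep?

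## Appendix A. Proofs

### Proposition 2

**Proof.** If a possible trace $w$ reaches a leaf, the label of that leaf is $\mathbf{Act}(w)$ or a stronger, and hence more expensive, action. The tree that tests everything in time order assigns $\mathbf{Act}(w)$ to every $w$. Since all probabilities are positive, a tree has minimum expected cost exactly when it does the same. This happens exactly when all possible traces at each leaf have the same value of $\mathbf{Act}$. ◇

### Proposition 7

**Proof.** Let $h$ map a trace to its Boolean transition matrix. Then $h(w)$ determines whether $w$ is possible and, if so, $\mathbf{Act}(w)$. Some power of $h(\Sigma)$ is idempotent in the finite semigroup of sets of matrices. So we can compute $p$ with $h(\Sigma^p)=h(\Sigma^{2p})$. Call this semigroup $M$.

Regard $p$ consecutive snapshots as one snapshot with $p$ copies of each sensor. For each trace $x$ of length less than $p$, we obtain a flat problem by giving $s\in M$ the action of $h(x)s$, if there is one.

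Take a correct tree with window $k$ for the horizon $|x|+pn$, and fix its first $|x|$ snapshots to $x$. The result is correct for the flat problem and has window $k$. This gives the first inequality.

For the second, read the first $n\bmod p$ snapshots completely and continue with a tree for the corresponding flat problem. A window of $k$ groups is a window of at most $pk$ original times. ◇

### Proposition 9

**Proof.** A step depends on $\rho$ only through the pair $([\rho],\mathbf{miss}(\rho))$. By flatness, the pair of $\rho\rho'$ is
$$\big([\rho][\rho'],\ \ \mathbf{miss}(\rho)M\cup M\,\mathbf{miss}(\rho')\big).$$
If two nonempty prefixes of a partial trace have the same pair, the part between them can therefore be deleted. So it suffices to use steps of length at most $K=4^{|M|}$. Computing $\mathcal E_{j+1}$ from $\mathcal E_j$ then amounts to finding reachable cycles in a finite, computable graph of views.

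We show by induction on $j$ that, for $X\in\mathcal E_j$, the task $(X,n)$ is solved with window $k_0=2K+1$ and size $O(n^j)$. Take an infinite $\mathcal E_{j-1}$-guarded sequence $\rho_1,\rho_2,\dots$ of steps of length at most $K$, with views $\mathcal L_0=\{X\},\mathcal L_1,\dots$. Lay the $\rho_i$ out on consecutive segments of time. Note that $\bigcup\mathcal L_i=X[\rho_1\cdots\rho_i]$.

Suppose that the observations of $\rho_1,\dots,\rho_i$ have been tested and had the predicted values. Reading segment $i$ completely would leave the agent with a set $Z\in\mathcal L_i$. For $i=0$ there is nothing to read, and $Z=X$. The tree proceeds as follows.

- If at most $K+1$ times remain, it reads segment $i$ and all remaining snapshots completely. At least one time does remain, so the resulting set is $Zs$ with $s\in M$. It is decisive by (a).
- Otherwise it tests the observations of $\rho_{i+1}$ in time order. At the first wrong prediction, it reads segments $i$ and $i+1$ and one further snapshot completely. The resulting set $Zts$ is in $\mathcal E_{j-1}$ by (b), and at least one time remains. The tree continues with the solution for that set.

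This tree has window $2K+1$. It consists of a path of length $O(n)$, from each node of which hang a bounded number of leaves and of trees of size $O(n^{j-1})$. ◇

### Proposition 10

**Proof.** Let $N$ be the number of views and let $C=N+1$. We use induction on $n$. The claim is trivial for $n\le Ck$, so let $n>Ck$.

Consider the *heavy path*, which always moves to a child with the largest number of leaves. Let $\rho_i$ be the restriction of its partial trace to the times in $((i-1)k,\,ik]$. Put $\mathcal L_0=\{X\}$ and $\mathcal L_i=\mathcal L_{i-1}\cdot\rho_i$ for $1\le i\le N$.

*Condition (a) holds at each of these steps.* Let $0\le i<N$ and $Z\in\mathcal L_i$. Then
$$Z=X[\rho_1\cdots\rho_{i-1}]\,h(u)$$
for a completion $u$ of $\rho_i$. For $i=0$, both $u$ and $\rho_1\cdots\rho_{i-1}$ are taken to be empty.

Fix a trace $y$ of length $n-ik$, and let $x$ range over the completions of $\rho_1\cdots\rho_{i-1}$. The trace $xuy$ agrees with the heavy path at all times up to $ik$. It can therefore leave the path only at a test with time greater than $ik$. Below such a test, all times exceed $(i-1)k$. Hence the leaf reached by $xuy$ does not depend on $x$, and $Zh(y)$ is decisive. By flatness, $h(y)$ can be any element of $M$.

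*Condition (b) fails at some step, with $\mathcal F=\mathcal E$.* Two of the views $\mathcal L_0,\dots,\mathcal L_N$ coincide. If all the steps were $\mathcal E$-guarded, repeating the cycle would give an infinite $\mathcal E$-guarded sequence, and $X$ would be easy.

There are therefore $i<N$, a set $Z$ and a trace $u$ as above, and traces $v,z$ of length $k$, such that $v$ does not complete $\rho_{i+1}$ and
$$X'=Z\,h(v)\,h(z)$$
is not easy.

The trace $v$ contradicts the heavy path at a test with time at most $(i+1)k$. All earlier tests on the path have time less than $(i+2)k$. So all traces $xuvzy'$, whatever $x$ and $y'$, leave the heavy path at the same node and enter the same child. The subtree at this child has at most half of the leaves of the tree, and it tests only times greater than $(i-1)k$.

In this subtree, fix the outcomes at times up to $(i+2)k$ according to $uvz$, and shift the remaining times. We obtain a tree with window $k$ that solves $(X',n')$, where $n'=n-(i+2)k\ge n-Ck\ge1$. By induction, the original tree has at least
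$$2\cdot2^{(n-Ck)/(Ck)-1}=2^{n/(Ck)-1}$$
leaves. ◇

### Proposition 12

We begin with a lemma.

**Lemma 17** *For each idempotent $e$ there is a nonempty set $U_e$ of traces of equal length and image $e$ with the following property. If every member of $U_e$ completes $\rho$, then $[\rho]\supseteq H_e$.*

**Proof.** Choose a snapshot $z$ with $h(z)=e$. Then $z\in A_e$. For each sensor that is not $e$-steady, choose a trace with image $e$ in which that sensor at some time differs from its value in $z$. For each $s\in h(A_e^+)$, choose $y_s\in A_e^+$ with image $s$. Let $\lambda$ bound the lengths of all these traces, and let $U_e$ be the set of all traces of length $3\lambda$ with image $e$.

Suppose that every member of $U_e$ completes $\rho$. In particular $z^{3\lambda}$ does. Consider a sensor that is not $e$-steady and a time $t\in(\lambda,2\lambda]$. Padding the chosen trace with copies of $z$ gives a member of $U_e$ that differs from $z^{3\lambda}$ on this sensor at time $t$. So $\rho$ leaves this observation unassigned.

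It follows that $z^\lambda y_sz^{2\lambda-|y_s|}$ completes $\rho$. Its image is $ese$. ◇

**Proof of the proposition.** Let $H=F_1\cdots F_q$ be a product of singletons and sets $H_e$ that is not decisive. For $r\ge1$, form a random trace of length $O(r)$ as follows. A singleton contributes one fixed snapshot with that image. A factor $H_e$ contributes $r$ independent blocks, each uniform in $U_e$. Choose $\theta\in(0,1)$ with $\theta\ge1-1/|U_e|$ for all $e$.

Suppose that a leaf with partial trace $\rho$ is reached with probability greater than $\theta^r$. This probability is a product over the blocks. Every term is positive, so each block of a factor $H_e$ can be completed with image $e$. Moreover, in each factor $H_e$ some block has term 1, and Lemma 17 applies to that block. As $eH_e=H_ee=H_e$, we get $[\rho]\supseteq H$.

A correct tree has no such leaf, so it has at least $\theta^{-r}$ leaves. ◇

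### Proposition 13

A *scan* tests one sensor at consecutive times, forwards or backwards from a chosen time. It stops when the value changes or a chosen last time is reached. A single test is a scan.

If sensors have at most $d$ values, a scan within an interval of length $\ell$ has at most $d^2\ell$ outcomes. A procedure that makes at most $B$ such scans on every trace therefore unfolds into a tree with
$$\log(\text{size})\le B\log(d^2\ell).\tag{1}$$

Call an interval *settled* if it is empty, or if the partial trace $\rho$ known on it has $[\rho]$ contained in a member of $\mathcal H$. Completely read intervals are settled, and so are concatenations of settled intervals. Further tests keep an interval settled.

**Lemma 18** *There is a procedure that settles any interval $I$ by scans inside $I$. If $|I|\le\ell$ and at most $j$ sensors vary on $I$, it makes $O(\ell^{1-2^{-j}}\log2\ell)$ scans.*

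**Proof.** By Ramsey's theorem there is $R$ such that every sequence of $R$ elements of $M$ has a nonempty run of consecutive terms whose product is idempotent.

One scan per sensor determines which sensors vary on $I$, and reads all the others throughout $I$. If none varies, we are done. Suppose that $j\ge1$ sensors vary.

*Chunks.* Cut $I$ into at most $\lceil\sqrt\ell\rceil$ chunks of length at most $\lceil\sqrt\ell\rceil$. An *arch* is a shortest interval, from a given starting time, on which all $j$ sensors vary. It can be found with $j$ scans. Remove successive arches from the left of each chunk, until $R$ have been found or the rest of the chunk contains none. Call the chunk *rich* if $R$ arches were found.

In a chunk that is not rich, split off the last time of each arch. This divides the chunk into at most $2R$ intervals, on each of which fewer than $j$ sensors vary. Settle them recursively.

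*Labels.* If we read a rich chunk completely, we find a run of consecutive arches whose image is an idempotent $e$. Choose one such run and call $e$ the *label* of the chunk.

All $j$ sensors vary in this run, so none of them is $e$-steady. Every $e$-steady sensor is thus known to be constant on $I$, and it has its steady value because it shows that value in the run. Hence every completion of what is known on $I$ lies in $A_e^+$. The stretch from one run with image $e$ to another, both included, therefore has all its possible images in $H_e$. This gives:

> (∗) Suppose that two rich chunks, possibly equal, have been read and have the same label. If the part of $I$ before the first is settled, then so is the part of $I$ up to the end of the second.

*Bisection.* If there is no rich chunk, $I$ is settled. Otherwise number the rich chunks $1,\dots,q$, and read chunks 1 and $q$. We maintain an index $i$ and a set $\Lambda$ of labels containing that of chunk $i$. The invariant is that each label in $\Lambda$ belongs to a read chunk, numbered at most $i$, before which $I$ is settled. Initially $i=1$, and $\Lambda$ contains only the label of chunk 1.

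While the label of chunk $q$ is outside $\Lambda$, bisect between $i$ and $q$, reading $O(\log2\ell)$ rich chunks. This finds $l\ge i$ such that the label of chunk $l$ is in $\Lambda$ and that of chunk $l+1$ is not. By (∗), $I$ is settled up to the end of chunk $l$. The chunks between $l$ and $l+1$ are not rich, so $I$ is settled before chunk $l+1$. Add its label to $\Lambda$ and set $i=l+1$.

After at most $|M|$ rounds, the label of chunk $q$ is in $\Lambda$. By (∗), all of $I$ is then settled.

The maximum number $B_j(\ell)$ of scans satisfies $B_0(\ell)=O(1)$ and
$$B_j(\ell)\le O(\sqrt\ell\,\log2\ell)+O(\sqrt\ell)\,B_{j-1}(\lceil\sqrt\ell\rceil).$$
The bound follows by induction on $j$. ◇

**Proof of the proposition.** Cut the horizon into at most $2n/k$ intervals of length at most $k$, and settle them from left to right. The tree has window $k$. At each leaf, $[\rho]$ lies in a member of $\mathcal H$, so the tree is correct. If the flat problem has $m$ sensors, Lemma 18 and (1) give
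$$\log S(n,k)=O\big(nk^{-2^{-m}}(\log2k)^2\big).$$
We can take $\delta=2^{-m-1}$. ◇

### Theorem 4

**Proof.** Consider the flat problems of Proposition 7. If $\{1\}$ is easy in all of them, the model is of type I by Proposition 9.

Otherwise Proposition 10 gives $\log S(n,k)\ge cn/k-C$. If, in addition, some flat problem has a member of $\mathcal H$ that is not decisive, the model is of type III by Proposition 12.

In the remaining case, Proposition 13 with window $\lfloor k/p\rfloor$ gives the upper bound of type II for $k\ge p$. For $k<p$ that bound follows from $S(n,k)\le|\Sigma|^n$.

All these conditions are decidable. The types exclude one another: types II and III have exponential size for every fixed window, and type II has $\log S(n,n)=o(n)$. ◇

### Proposition 15

Below, $\tilde O$ hides powers of $\log2k$. For a language $\langle P,Q\rangle$ we always write $\sigma,\gamma$ for the exponents of $P,Q$, and $\alpha$ for its own. We have $0\le\gamma<\alpha<\sigma\le1$. Moreover,
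$$\ell=k^{1/(1+\sigma-\gamma)}\quad\text{satisfies}\quad\ell^\sigma=k\,\ell^{\gamma-1}=k^\alpha.\tag{2}$$

**Lemma 19** *For each language $L$ of Definition 14 there is a procedure $\mathrm{Find}_L$ with the following properties. Given an interval $I$ of length $k$, it makes $\tilde O(k^{\alpha(L)})$ scans inside $I$ on every trace. If $I$ lies within an interval carrying a trace of $L$, and contains the time of its answer, then the procedure reads the answer.*

**Proof.** For $\mathbf{First}$, test the first time of $I$. For $\mathbf{Any}$, test all times.

Let $L=\langle P,Q\rangle$, and take $\ell$ as in (2). The new separator cuts $I$ into *pieces*. The piece containing a given time can be located with $O(1)$ scans. Under the hypothesis of the lemma, every piece lies within a block, and all pieces except possibly the first and the last are whole blocks.

Run $\mathrm{Find}_Q$ on the first and last pieces, and let $J$ be the union of the others. While $J$ is nonempty, perform the following round.

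1. Start at the piece containing the midpoint of $J$ and move right, running $\mathrm{Find}_Q$ on each piece. Stop after the first piece of length at most $\ell$, or at the end of $J$.
2. If such a short piece was met, run $\mathrm{Find}_P$ on it.
3. If step 2 read the answer $a$, replace $J$ by its part to the right of the short piece. In all other cases, replace $J$ by its part to the left of the starting piece.

Under the hypothesis of the lemma, condition (2) of Definition 14 keeps the special block in $J$ for as long as its answer is unread. So the answer is eventually read.

On every trace, each round at least halves $J$, and no piece is visited twice. The two end pieces cost $\tilde O(k^\gamma)$ scans. There are $O(\log2k)$ visited short pieces, and they cost $\tilde O(\ell^\sigma)$ in total. A piece of length $\lambda>\ell$ costs $\tilde O(\lambda^\gamma)\le\tilde O(\lambda\ell^{\gamma-1})$, so the long pieces cost $\tilde O(k\ell^{\gamma-1})$ in total. By (2), the sum is $\tilde O(k^\alpha)$. ◇

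**Proof of the proposition.** Run $\mathrm{Find}_L$ from left to right on at most $2n/k$ intervals of length at most $k$. The tree has window $k$. It reads the answer of every possible trace, so it is correct. The bound follows from (1). ◇

### Proposition 16

A *layout* gives values to all separators at all times.

**Lemma 20** *For each language $L$ of Definition 14 there is $c>0$ with the following property. For each $k\ge1$ there are a layout of length $k$ and an integer $g_L(k)\ge ck^{\alpha(L)}$ such that the layout, together with any assignment of values in $\{0,1\}$ to fewer than $g_L(k)$ data observations, has completions in $L$ with either answer.*

**Proof.** Take $g_{\mathbf{First}}(k)=1$ and $g_{\mathbf{Any}}(k)=k$.

For $L=\langle P,Q\rangle$, let $\ell=\lceil k^{1/(1+\sigma-\gamma)}\rceil\le k$. Use $\lfloor k/\ell\rfloor$ blocks of lengths $\ell_i\ge\ell$, each carrying the layouts for $P$ and $Q$. Put
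$$g_L(k)=\min\Big\{\min_ig_P(\ell_i),\ \sum_ig_Q(\ell_i)\Big\}.$$
This is $\Omega(k^\alpha)$ by (2).

If fewer data observations are assigned, then every $P$-part can be completed with either answer, and so can the $Q$-part of some block. Make that block special. Complete the $P$-parts accordingly, and fill the other $Q$-parts with zeros. ◇

**Proof of the proposition.** We walk down a correct tree, answering some tests by tossing a fair coin with outcomes 0 and 1, and answering the others deterministically. Different sequences of coins lead to different leaves. So if every walk tosses at least $g$ coins, the tree has at least $2^g$ leaves.

First answer the separators from the layout of length $n$, and all data tests by coins. Lemma 20 gives $\log S(n,n)\ge g_L(n)$. This proves the claim for $k>n/4$, and also for bounded $n$. Since $S(n,k)$ does not increase with $k$, it remains to treat $k_1\le k\le n/4$ for a sufficiently large constant $k_1$.

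Let $\ell=\lceil k^{1/(1+\sigma-\gamma)}\rceil$ and $r=\lceil k/\ell\rceil$. Use blocks of length $\ell$, each carrying the layouts for $P$ and $Q$. A *group* consists of $r$ consecutive blocks, so its length lies in $[k,2k)$. Take the horizon consisting of $q=\lfloor n/(r\ell)\rfloor\ge2$ groups.

Answer the separators from this layout and the data tests by coins, with one exception. Suppose that a data test falls in a $P$-part in which $g_P(\ell)-1$ coins have already been tossed. We then *close* that part: we fix a completion of it in $P$ with answer $a$, which exists by Lemma 20, and answer all its further tests from this completion.

Put
$$g=\min\{g_P(\ell)-1,\ r\,g_Q(\ell)\}.$$
By (2) and the choice of $k_1$, we have $g=\Omega(k^\alpha)$. We claim that every walk tosses at least $g$ coins within any two consecutive groups $i$ and $i+1$.

Suppose that some walk does not. Let $\nu$ be its first node with a time after group $i+1$, or its leaf if there is no such node. On arrival at $\nu$:

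- no $P$-part in group $i$ or a later group is closed;
- every $P$-part that is not closed can be completed with either answer;
- some block $B$ of group $i$ has fewer than $g_Q(\ell)$ coins in its $Q$-part.

All closed parts lie before $B$ and have answer $a$. Hence there are two traces of $L$, with special block $B$ and different answers, that reach $\nu$ and differ only inside $B$. Group $i+1$ has length at least $k$, so no test at or below $\nu$ lies in $B$. The two traces therefore reach the same leaf, which contradicts correctness.

Summing over disjoint pairs of groups, every walk tosses at least $\lfloor q/2\rfloor\,g=\Omega(nk^{\alpha-1})$ coins. ◇

### Theorem 5

**Proof.** By Propositions 15 and 16, it suffices to find a language $\langle P,Q\rangle$ with exponent $1-\beta$. We show that every fraction $u/v$ with $0<u<v$ is such an exponent, by induction on $v$.

If $2u\le v$, there is a language $P$ with exponent $u/(v-u)$. It is $\mathbf{Any}$ when $2u=v$, and otherwise it is given by induction. Then $\langle P,\mathbf{First}\rangle$ has exponent $u/v$.

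If $2u>v$, induction gives a language $Q$ with exponent $(2u-v)/u$. Then $\langle\mathbf{Any},Q\rangle$ has exponent $u/v$. ◇

## References

Aaronson, S., Grier, D., & Schaeffer, L. (2019). A quantum query complexity trichotomy for regular languages. In *Proc. FOCS*. arXiv:1812.04219.

Amarilli, A., Labbe, S. F., & Paperman, C. (2026). Conditional membership in regular languages. arXiv:2610.16610.

Cassez, F., & Tripakis, S. (2008). Fault diagnosis with static and dynamic observers. *Fundamenta Informaticae, 88*.

Colcombet, T., Daviaud, L., & Zuleger, F. (2014). Size-change abstraction and max-plus automata. In *Proc. MFCS*.

Console, L., Picardi, C., & Theseider Dupré, D. (2003). Temporal decision trees: Model-based diagnosis of dynamic systems on-board. *Journal of Artificial Intelligence Research, 19*, 469–512.

Ehrenfeucht, A., & Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation, 82*.

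Gavaldà, R., & Thérien, D. (2003). Algebraic characterizations of small classes of Boolean functions. In *Proc. STACS*.

Grosshans, N., McKenzie, P., & Segoufin, L. (2022). Tameness and the power of programs over monoids in DA. *Logical Methods in Computer Science, 18*. arXiv:2101.07495.

Hébrard, J.-J. (1991). An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science, 82*.

Moshkov, M. (2022). Decision trees for regular factorial languages. arXiv:2201.01952.

Place, T., van Rooijen, L., & Zeitoun, M. (2013). Separating regular languages by piecewise testable and unambiguous languages. In *Proc. MFCS*.
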